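\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MS}{\mathrm{MS}_{\mathrm{bet}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\tr}{\operatorname{tr}}

\title{A counting proof that the shuffle estimator is unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlated noise makes it hard to tell how much of the variance in an fMRI recording is due to the stimuli. The shuffle estimator of Benjamini and Yu measures this variance by comparing the data with a permuted copy. Their main result says that a noise-conserving permutation multiplies the signal contribution by a known constant $\alpha$, and that $\alpha<1$ exactly when the permutation does more than relabel the stimuli. Unbiasedness follows.

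We prove this result in full by a single count. With $m$ stimuli shown $n$ times each, $\alpha=1-D/((m-1)n^2)$, where $D$ is the number of ordered pairs of repeats that the permutation separates. The count replaces the projection algebra, the Cauchy--Schwarz inequality and the analysis of its equality case. It also gives a form of the estimator that allows unequal numbers of repeats.
\end{abstract}

\noindent\emph{Key words and phrases.} Explainable variance, pair counting, permutations, random effects, shuffle estimator.

\section{Introduction}

A model that predicts brain activity from a stimulus can account only for the part of the activity that the stimulus determines. The share of that part in the variance of the averaged responses is called the \emph{explainable variance}. It is estimated by showing each stimulus several times and asking how well the repeats agree; see Maier et al.\ (2026) for a recent comparison of such methods. When the noise is correlated in time, however, repeats can agree even if there is no signal.

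Benjamini and Yu (2013) handle this difficulty without estimating the noise correlation. They compute the variance of the stimulus averages twice, before and after a permutation of the measurements that leaves the noise contribution unchanged. The difference, divided by a constant $1-\alpha$, is their \emph{shuffle estimator} of the signal variance. Their main result (Lemma~1 of their Section~3.2, with the conclusion drawn from it there) shows that this estimator is well defined and unbiased for every nontrivial noise-conserving permutation. This note gives a simpler proof under the same hypotheses.

\subsection*{Comparing a design with its shuffle}

The substance of the result is that $\alpha\le1$, with equality only for trivial permutations. Benjamini and Yu define $\alpha$ as a trace involving the projection $B$ onto the stimulus averages and its permuted copy $PBP'$. As their article describes it, the proof in their supplement combines trace derivations for these projections with the Cauchy--Schwarz inequality.\footnote{Our comparison relies on that description and on Section~2.5 of the article. We have not seen the supplement, and we know of no later published proof.} One could instead use the Frobenius distance between the two projections, a measure of distance between partitions used by Bach and Jordan (2003). On either route one establishes the algebra of the projections, obtains an inequality, and converts its equality case back into a statement about the permutation.

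Partitions can also be compared by counting the pairs on which they disagree [Rand (1971), Hubert and Arabie (1985)], and the two kinds of distance are known to be closely related [Meil\u{a} (2012)]. Sums over pairs of observations are likewise an established way to estimate variance components [Koch (1967), Nobre, Singer and Silvapulle (2008), Gao and Owen (2016)]. We borrow both ideas. Our contribution is to observe that they settle the shuffle result at once: $1-\alpha$ is a positive multiple of the number of pairs that violate the definition of a trivial permutation.

Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:shuffle} states and proves the theorem, using no outside result. Section~\ref{sec:disc} discusses what the count saves and what it says about choosing a permutation.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model and its variance components}\label{sec:model}

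The model is that of Benjamini and Yu. Each of $m\ge2$ images is shown $n$ times, giving $T=mn$ measurements, and $h(t)\in\{1,\dots,m\}$ is the image shown at time $t$. The response vector $\Y$ has entries
\[
Y_t=A_{h(t)}+\varepsilon_t,\qquad t=1,\dots,T.
\]
The effects $A_j$ are i.i.d.\ with mean $0$ and variance $\sigma_A^2\ge0$. The noise $\varepsilon$ is independent of them, with mean $0$ and an arbitrary covariance matrix $V=\sigma_\varepsilon^2\Sigma$.

Write $t\sim u$ when $h(t)=h(u)$, and call $(t,u)$ a \emph{matched pair}. Pairs are ordered and $t=u$ is allowed, so there are $mn^2$ matched pairs. If $R$ is the $T\times T$ matrix with ones at the matched pairs and zeros elsewhere, then
\begin{equation}\label{eq:cov}
\E[\Y\Y']=\sigma_A^2R+V.
\end{equation}

For $y\in\mathbb{R}^T$, let $\bar y_j$ be the average of the $y_t$ with $h(t)=j$, let $\bar y$ be the overall average, and put
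\[
\MS(y)=\frac1{m-1}\sum_{j=1}^m(\bar y_j-\bar y)^2 .
\]
The \emph{noise level} is $\bar\sigma_\varepsilon^2=\E[\MS(\varepsilon)]$, and the explainable variance is $\sigma_A^2/\E[\MS(\Y)]$.

\subsection{The mean square as a sum over pairs}

For a symmetric $T\times T$ matrix $C$, set
\begin{equation}\label{eq:L}
L(C)=\frac{1}{(m-1)n^2}\Biggl(\sum_{t\sim u}C_{tu}-\frac1m\sum_{t,u}C_{tu}\Biggr).
\end{equation}
Expanding the squares in $\sum_j(\bar y_j-\bar y)^2=\sum_j\bar y_j^2-m\bar y^2$ gives $\MS(y)=L(yy')$. Since $L$ is linear, every random vector $Z$ with finite second moments satisfies
\begin{equation}\label{eq:mean}
\E[\MS(Z)]=L\bigl(\E[ZZ']\bigr).
\end{equation}
In particular, $\bar\sigma_\varepsilon^2=L(V)$.

\section{The shuffle estimator by counting pairs}\label{sec:shuffle}

\subsection{Noise-conserving and trivial permutations}

Let $g$ be a permutation of $\{1,\dots,T\}$ and $P$ its matrix, so that $(Py)_t=y_{g(t)}$ and $(PCP')_{tu}=C_{g(t),g(u)}$.

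\begin{definition}\label{def:nc}
$P$ is \emph{noise conserving} if $L(PVP')=L(V)$. The \emph{mixing constant} of $P$ is $\alpha=L(PRP')$.
\end{definition}

These are equations (3.1) and (3.4) of Benjamini and Yu, written entry by entry. Their matrices are $B=R/n$ and $G$, all of whose entries are $1/T$, so \eqref{eq:L} reads
\[
L(C)=\frac{\tr((B-G)C)}{(m-1)n},
\qquad\text{and thus}\qquad
\alpha=\frac{\tr((B-G)PBP')}{m-1}.
\]
Any $P$ with $PVP'=V$ is noise conserving. Time reversal under stationary noise is an example.

\begin{definition}\label{def:triv}
A matched pair $(t,u)$ is \emph{split} by $P$ if $g(t)\not\sim g(u)$. Let $D$ be the number of split pairs. $P$ is \emph{trivial} if $t\sim u$ always implies $g(t)\sim g(u)$, that is, if $D=0$.\footnote{This is the notion of triviality in Definition~2 of Benjamini and Yu. It is unchanged if $P$ is associated with $g^{-1}$ instead of $g$, because a bijection that maps the finite set of matched pairs into itself maps it onto itself.}
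\end{definition}

\subsection{The main result}

\begin{theorem}[Benjamini and Yu (2013)]\label{thm}
Under the model of Section~\ref{sec:model}, let $P$ be noise conserving. Then:
\begin{enumerate}
\item[(a)] $\E[\MS(P\Y)]=\alpha\sigma_A^2+\bar\sigma_\varepsilon^2$;
\item[(b)] $\alpha\le1$, and $\alpha<1$ if and only if $P$ is nontrivial;
\item[(c)] for nontrivial $P$, the shuffle estimator
\[
\hat\sigma_A^2=\frac{\MS(\Y)-\MS(P\Y)}{1-\alpha}
\]
is unbiased for $\sigma_A^2$, and $\MS(\Y)-\hat\sigma_A^2$ is unbiased for $\bar\sigma_\varepsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:mean}, \eqref{eq:cov} and noise conservation,
\[
\E[\MS(P\Y)]=\sigma_A^2L(PRP')+L(PVP')=\alpha\sigma_A^2+\bar\sigma_\varepsilon^2 .
\]

(b) The zero--one matrix $PRP'$ is a rearrangement of $R$, so it has $mn^2$ ones in all. It has a one at each of the $mn^2$ matched pairs except the $D$ split ones. Inserting these two counts in \eqref{eq:L} gives
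\begin{equation}\label{eq:count}
\alpha=\frac{(mn^2-D)-n^2}{(m-1)n^2}=1-\frac{D}{(m-1)n^2}.
\end{equation}
Here $D\ge0$, and $D>0$ is the definition of a nontrivial permutation.

(c) The identity permutation is noise conserving and splits no pair, so (a) and \eqref{eq:count} give $\E[\MS(\Y)]=\sigma_A^2+\bar\sigma_\varepsilon^2$. Subtracting (a) for $P$ and dividing by $1-\alpha>0$ yields $\E[\hat\sigma_A^2]=\sigma_A^2$. Hence $\E[\MS(\Y)-\hat\sigma_A^2]=\bar\sigma_\varepsilon^2$.
\end{proof}

\noindent\textsc{Remarks.}
\begin{enumerate}
\item The second sum in \eqref{eq:L} does not change when $C$ is replaced by $PCP'$. Together with \eqref{eq:count}, which holds for every permutation, this turns the estimator into
\begin{equation}\label{eq:pairs}
\hat\sigma_A^2=\frac1D\sum_{t\sim u}\bigl(Y_tY_u-Y_{g(t)}Y_{g(u)}\bigr).
\end{equation}
In this form unbiasedness can be read off directly. By \eqref{eq:cov}, the signal contributes $\sigma_A^2$ to the mean of each of the $D$ split terms, and nothing to the others. So for any nontrivial $P$,
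\begin{equation}\label{eq:bias}
\E[\hat\sigma_A^2]=\sigma_A^2+\frac1D\sum_{t\sim u}\bigl(V_{tu}-V_{g(t),g(u)}\bigr).
\end{equation}
The last sum vanishes exactly when $P$ is noise conserving. That hypothesis is therefore necessary for unbiasedness as well as sufficient.

\item The step from \eqref{eq:pairs} to \eqref{eq:bias} uses only \eqref{eq:cov}, which does not require the images to be shown equally often. For an unbalanced design, take \eqref{eq:pairs} as the definition of the estimator. It is then unbiased whenever $D>0$ and the sum in \eqref{eq:bias} vanishes, and in particular for every nontrivial $P$ with $PVP'=V$.

\item As an example, show three images in the order $1,1,2,3,2,3$ and reverse time. All six matched pairs with $t\ne u$ are split, so $D=6$, $\alpha=1/4$ and
\[
\hat\sigma_A^2=\tfrac13\bigl[(Y_1Y_2-Y_6Y_5)+(Y_3Y_5-Y_4Y_2)+(Y_4Y_6-Y_3Y_1)\bigr].
\]
Each parenthesis compares two products at the same lag, the first from a single image and the second from two different images. Under stationary noise each has mean $\sigma_A^2$.
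\end{enumerate}

\section{Discussion}\label{sec:disc}

Part (a) of Theorem~\ref{thm} is, here as in the original, the usual computation of the mean of a quadratic form. The simplification comes from \eqref{eq:count}. This one count gives the bound on $\alpha$, its equality case, and the decomposition of the unshuffled mean square, so none of the three needs its own argument. We never use that $B$ or $B-G$ is a projection, and the only inequality is that a number of pairs is nonnegative. Traces appear only to match our notation with the original.

Benjamini and Yu also give conditions for consistency and relate explainable variance to prediction accuracy. Those are separate results and are not treated here.

\subsection*{Choosing a permutation}

Benjamini and Yu recommend permutations that mix the images well, as measured by a small $\alpha$. By \eqref{eq:count}, this means splitting as many matched pairs as possible. The partitions of the time slots defined by $h$ and by $h\circ g$ have equally many matched pairs. Hence $D/2$ unordered pairs are matched only in the first, and $D/2$ only in the second. The index of Rand (1971) for these two partitions is thus $1-D/\binom{T}{2}$. For a fixed design, ranking permutations by $\alpha$ is the same as ranking them by the Rand index between the design and its shuffle.

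\end{document}
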